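# ON THE SHAPE OF THE CONVERGENCE AREA OF THE UNSYMMETRIC SOR - NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set of parameters $(\sigma,\omega)$ for which the linearized unsymmetric SOR - Newton method converges is studied for strictly diagonally dominant Jacobians. It lies in the region $|(1-\sigma)(1-\omega)|<1$. In the part of this region where a parameter exceeds 1, convergence and divergence can be prescribed on any two disjoint compact sets. If the dominance ratio is bounded by a fixed $\varepsilon<1$, the same holds locally at every point of the region outside the closure of the area guaranteed by $\varepsilon$. For each such $\varepsilon$, the largest number of components of the convergence area of an $n\times n$ matrix has exact order $n^4$. Assuming convergence on a compact set outside that closure enlarges the open guaranteed area if and only if the set is not pluripolar. The prescribed shapes carry over to global convergence for almost linear systems with a small nonlinear part.

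*AMS Mathematics Subject Classification (2020):* 65H10, 65F10, 32U05

*Key words and phrases:* Nonlinear systems, relaxation methods, diagonal dominance, convergence area, pluripolar sets.

## 1. Introduction

Let $F=(f_1,\dots,f_n)$ be continuously differentiable near a solution $x^*\in\mathbb R^n$ of $F(x)=0$. One iteration of the unsymmetric SOR - Newton (USSORN) method consists of two sweeps,

$$x_i\leftarrow x_i-\sigma\frac{f_i(x)}{\partial_if_i(x)}\quad(i=1,\dots,n),\qquad x_i\leftarrow x_i-\omega\frac{f_i(x)}{\partial_if_i(x)}\quad(i=n,\dots,1).\tag{1}$$

The parameters are real. We allow $\omega=0$, so that SOR is included along with SSOR ($\sigma=\omega$).

Write $A=F'(x^*)=D(E-L-U)$, where $E$ is the identity, $D$ is diagonal and nonsingular, and $L$, $U$ are strictly lower and upper triangular. The derivative of (1) at $x^*$ is

$$\mathcal S=(E-\omega U)^{-1}((1-\omega)E+\omega L)(E-\sigma L)^{-1}((1-\sigma)E+\sigma U).$$

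We call $\mathcal C(A)=\{(\sigma,\omega):\rho(\mathcal S)<1\}$ the *convergence area* of $A$. The method converges locally on it, and for linear $F$ it is exactly the set of convergent parameters.

For $0<\varepsilon<1$, let $\mathcal M_\varepsilon$ be the class of real matrices, of all orders, with $\|L+U\|_\infty\le\varepsilon$. The union of these classes is the class of strictly diagonally dominant (SDD) matrices. Cvetković and Krejić [3] give an area of local convergence in terms of $\varepsilon$, and an area of global convergence for a modified method. Here we ask what else can be true of the convergence area of an SDD matrix.

Two bounds frame the question. Put $\mu=(1-\sigma)(1-\omega)$ and

$$\mathcal K=\{|\mu|<1\},\qquad \mathcal G_\varepsilon=\{(\sigma,\omega)\in\mathcal K:\ \varepsilon(|\sigma\omega|+|\sigma-\omega|)<1+\mu\}.$$

Then $\mathcal G_\varepsilon\subset\mathcal C(A)\subset\mathcal K$ for $A\in\mathcal M_\varepsilon$. The second inclusion is Kahan's argument, since $\det\mathcal S=\mu^n$. The first is checked in Lemma 1 and serves only as background. For SOR it is the classical bound $2/(1+\varepsilon)$, and for SSOR it is the bound of Neumaier and Varga [11]. Our subject is the nonempty open set between the two bounds,

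$$\mathcal W_\varepsilon=\{(\sigma,\omega)\in\mathcal K:\ \varepsilon(|\sigma\omega|+|\sigma-\omega|)>1+\mu\}.$$

We prove the following.

- For SDD matrices, convergence and divergence can be prescribed on any two disjoint compact subsets of $\mathcal K\cap\{\max(\sigma,\omega)>1\}$ (Theorem 1).
- Within a fixed class $\mathcal M_\varepsilon$, the same is true near each point of $\mathcal W_\varepsilon$ (Theorem 2).
- For $n\times n$ matrices in $\mathcal M_\varepsilon$, the largest number of components of $\mathcal C(A)$ has exact order $n^4$. This order is reached inside every nonempty open subset of $\mathcal W_\varepsilon$ (Theorem 3).
- For fixed $\varepsilon$ the freedom is not global. Assuming convergence on a compact $P\subset\mathcal W_\varepsilon$ guarantees a larger open area than $\mathcal G_\varepsilon$ exactly when $P$ is not pluripolar (Theorem 4).

Section 5 transfers the examples to global convergence.

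Sufficient conditions for the linear methods can be found in [1], [6], [10]. Exact domains or domains of divergence are known for SSOR on H-matrices [11], and for USSOR [13] and SOR [5] on $p$-cyclic matrices. Stability regions of parameter families are counted in control theory, see [4]. We know of no earlier result on which shapes $\mathcal C(A)$ can take.

## 2. Local convergence

On $\mathcal K$ we use the coordinates

$$\xi=\frac{1-\omega}{1+\mu},\qquad\eta=\frac{1-\sigma}{1+\mu}.$$

Since $\xi\eta=\mu/(1+\mu)^2$, they map $\mathcal K$ bianalytically onto $\{4\xi\eta<1\}$, and we identify the two sets. We have $(1+\mu)(1-2\xi)=\sigma\omega+\omega-\sigma$, and similarly for $\eta$. With $R=1/\varepsilon$, the area $\mathcal G_\varepsilon$ is therefore the part of $\mathcal K$ in the square

$$|1-2\xi|<R,\qquad|1-2\eta|<R,\tag{2}$$

and $\mathcal W_\varepsilon$ is the part outside the closed square.

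For a complex variable $w$ put

$$z=w-1,\qquad a=1+\xi z,\qquad b=1+\eta z,\qquad c=w+\xi\eta z^2.\tag{3}$$

Every polynomial in $a,b,c$ thus becomes a function of $w,\xi,\eta$. Conversely,

$$\xi z=a-1,\qquad \eta z=b-1,\qquad w=c-(a-1)(b-1).\tag{4}$$

Hence $w$, $z$ and $z^dG(\xi,\eta)$, for any polynomial $G$ of degree at most $d$, are polynomials in $a,b,c$. On the circle $|w|=1$, with $y=|z|^2\in[0,4]$,

$$z^2=-wy,\qquad c=w(1-\xi\eta y),\qquad |a|^2=1+\xi(\xi-1)y,\qquad w\bar a=w-a+1.\tag{5}$$

To the matrix $A$ we attach the polynomial

$$\Delta_A(a,b,c)=\det(E-aU-bL+(ab-c)LU)=\det\begin{bmatrix}E-aU&-cL\\-U&E-bL\end{bmatrix}.\tag{6}$$

The two determinants agree because the blocks of the second column commute.

**Lemma 1.** *Let $A\in\mathcal M_\varepsilon$ and $(\sigma,\omega)\in\mathcal K$.*

(a) *$\rho(\mathcal S)\ge1$ if and only if $\Delta_A$ has a zero with $|w|\le1$, and $\rho(\mathcal S)>1$ if and only if it has a zero with $|w|<1$.*

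(b) *$\Delta_A$ has no zero in $\Pi=\{|a|<R,\ |b|<R,\ |c|<R^2\}$, and $\mathcal G_\varepsilon\subset\mathcal C(A)$.*

(c) *For all complex $\xi,\eta$, the numbers $1+2/z$, taken over the zeros of $\Delta_A$, are the eigenvalues other than 1 of*

$$B(\xi,\eta)=E+2(E-L-U)^{-1}(\xi U+\eta L+(1-\xi-\eta)LU).$$

*In $\mathcal K$, $\rho(\mathcal S)<1$ if and only if all eigenvalues of $B$ have positive real parts.*

*Proof.* (a) The two middle factors of $\mathcal S$ commute, so

$$\det(\lambda E-\mathcal S)=\det\big[\lambda(E-\sigma L)(E-\omega U)-((1-\omega)E+\omega L)((1-\sigma)E+\sigma U)\big].$$

For $w=(1-\mu\lambda)/(\lambda-\mu)$, formulas (3) give

$$a=\frac{\lambda\omega+\sigma(1-\omega)}{\lambda-\mu},\qquad b=\frac{\lambda\sigma+\omega(1-\sigma)}{\lambda-\mu},\qquad ab-c=\frac{\sigma\omega(\lambda-1)}{\lambda-\mu}.$$

Therefore

$$\det(\lambda E-\mathcal S)=(\lambda-\mu)^n\Delta_A.\tag{7}$$

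The map $\lambda\mapsto w$ takes $\{|\lambda|\ge1\}\cup\{\infty\}$ onto $\{|w|\le1\}$, circle onto circle. At $\lambda=\infty$, that is $w=-\mu$, we have $\Delta_A=1$. This proves (a).

(b) In (6) the blocks $-cL$, $-U$ may be replaced by $-\sqrt c\,L$, $-\sqrt c\,U$. In $\Pi$ the resulting matrix differs from the identity by less than 1 in the norm $\|\cdot\|_\infty$, so it is nonsingular.

By (5) and the maximum principle, for $|w|\le1$,

$$|a|\le\max(1,|1-2\xi|),\quad |b|\le\max(1,|1-2\eta|),\quad |c|\le\max(1,1-4\xi\eta).\tag{8}$$

As (2) implies $4\xi\eta>1-R^2$, parameters in $\mathcal G_\varepsilon$ give only points of $\Pi$.

(c) The $n\times n$ matrix in (6) equals $(E-L-U)(E-\frac z2(B-E))$. Also, for $z\neq0$, $|1+z|\le1$ is equivalent to $\operatorname{Re}(1+2/z)\le0$. □

We now construct matrices with a given $\Delta_A$. For $p=\sum p_{ijl}\,a^ib^jc^l$ let

$$\|p\|_\varepsilon=\sum|p_{ijl}|\,\varepsilon^{-(i+j+2l)}.$$

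This norm is submultiplicative. We also use it for $\varepsilon=1$.

**Lemma 2.** *Let $p=p_1\cdots p_k$, where the $p_r$ are nonzero real polynomials divisible by $c$ and $\prod\|p_r\|_\varepsilon\le1$. Then $\Delta_A=1-p$ for some $A\in\mathcal M_\varepsilon$. If all $p_r$ have degree at most $m$, the order of $A$ is at most $C_mk$, where $C_m$ depends only on $m$. At any point of $\mathcal K$:*

(a) *if $|p|<1$ on the circle $|w|=1$, then $\rho(\mathcal S)<1$;*

(b) *if $p>1$ at $w=-1$, then $\rho(\mathcal S)>1$.*

*Proof.* Rescale the factors so that each has norm at most 1. We build a weighted digraph whose vertices are called upper or lower.

Start with upper vertices $v_1,\dots,v_k$, and put $v_{k+1}=v_1$. For each term $t\,a^ib^jc^l$ of $p_r$, add a path of $i+j+2l$ arcs from $v_r$ to $v_{r+1}$ through new vertices. Its vertices are, in order: $i+1$ upper ones (the first is $v_r$), $j+1$ lower ones, $l-1$ pairs (upper, lower), and $v_{r+1}$. The first arc has weight $t\,\varepsilon^{1-(i+j+2l)}$, and the others have weight $\varepsilon$.

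Every cycle contains vertices of both kinds. So we can number the upper vertices first, with arcs between them increasing the number, and then the lower vertices, with arcs between them decreasing it. Let $J=L+U$ be the matrix of weights and $A=E-J$. Rows of upper vertices lie entirely in $U$, and rows of lower vertices lie entirely in $L$. The absolute row sum is $\varepsilon\|p_r\|_\varepsilon$ at $v_r$ and $\varepsilon$ elsewhere, so $A\in\mathcal M_\varepsilon$. The bound on the order is clear.

Let $E_u$, $E_l$ be the coordinate projections on the two kinds of vertices. Then

$$\begin{bmatrix}aU&cL\\U&bL\end{bmatrix}=\begin{bmatrix}aE_u+cE_l\\E_u+bE_l\end{bmatrix}\begin{bmatrix}U&L\end{bmatrix}.$$

Exchanging the two factors gives $\Delta_A=\det(E-J')$, where $J'=U(aE_u+cE_l)+L(E_u+bE_l)$. In $J'$ the weight of an arc is multiplied by $a$, $c$, $1$ or $b$, according as it is upper–upper, upper–lower, lower–upper or lower–lower. Each path therefore has the weight $t\,a^ib^jc^l$ of its term.

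All cycles pass through $v_1$, so $\det(E-J')$ is 1 minus the sum of the weights of the simple cycles. This is $1-p$.

Statement (a) follows from Lemma 1(a) and the maximum principle. For (b), note that $c=0$, and so $p=0$, at $w=-\mu$. Hence $p=1$ at some $w\in(-1,-\mu)$. □

For a single monomial, (7) becomes the functional equation of Li and Varga [9] for cyclic matrices. Writing a polynomial as a determinant by means of paths is a device of Valiant [14].

The statements of both lemmas are symmetric in $(a,\xi)$ and $(b,\eta)$, so we shall treat only one of two symmetric cases. We also note that $\rho(\mathcal S)$ is continuous in the parameters, and that for a direct sum of matrices it is the largest of the values for the summands. Consequently, to obtain convergence on a set $P$ and divergence on a compact set $Q$, it suffices to treat each point $q\in Q$ separately and take a finite direct sum.

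**Theorem 1.** *Let $P,Q\subset\mathcal K$ be disjoint compact sets, with $\max(\sigma,\omega)>1$ on $Q$. Then there is a real SDD matrix with $\rho(\mathcal S)<1$ on $P$ and $\rho(\mathcal S)>1$ on $Q$.*

*Proof.* Let $Q=\{q\}$, $q=(\xi_0,\eta_0)$, and assume $\omega>1$ at $q$, so that $\xi_0<0$. At $q$ and $w=-1$, the values of $a-1$ and $c$ are $t_0=-2\xi_0>0$ and $c_0=4\xi_0\eta_0-1\ne0$.

For small $\kappa>0$ the polynomial

$$g=\tfrac14z^2\big(1-\kappa|(\xi,\eta)-q|^2\big)$$

equals 1 at this point. On $P\times\{|w|=1\}$ its modulus is bounded by a constant less than 1.

Choose $r\ge1$ with $|\xi|\le r$ on $P\cup\{q\}$. For these parameters and $|w|\le1$, the number $a-1=\xi z$ lies in one of the tangent discs $Z_\pm=\{t:|t\mp r|\le r\}$. The function equal to $0$ on $Z_-$ and to $2t/t_0^2$ on $Z_+$ is continuous, and the complement of $Z_-\cup Z_+$ is connected. By Mergelyan's theorem, this function is a uniform limit of polynomials $\chi_k'$. By symmetry we may take them real.

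Normalize $\chi_k(0)=0$. Then $\chi_k\to0$ on $Z_-$ and $\chi_k\to(t/t_0)^2$ on $Z_+$, uniformly. If $|a|\le1$, then $a-1\in Z_-$. So the Cauchy–Schwarz inequality and Parseval's identity give

$$\|\chi_k(a-1)\|_1\le|\chi_k(-1)|+\frac{\pi}{\sqrt6}\max_{Z_-}|\chi_k'|\longrightarrow0.$$

Put $p=2(c/c_0)\,g^m\chi_k(a-1)$. The $\chi_k$ are uniformly bounded on $Z_-\cup Z_+$, so we can fix $m$ such that $|p|<1$ on $P\times\{|w|=1\}$ for all $k$. For large $k$ we have $\|p\|_1<1$, and $p>1$ at $q$, $w=-1$. Then $\|p\|_\varepsilon\le1$ for some $\varepsilon<1$, and Lemma 2 applies. □

The use of two tangent discs follows the idea of Kallin's separation lemma [7].

For nonnegative parameters the condition on $Q$ cannot be weakened, because $[0,1]^2\cap\mathcal K\subset\mathcal G_\varepsilon$ for all $\varepsilon<1$. As a special case, for any disjoint compact $P\subset(0,2)$ and $Q\subset(1,2)$, there is an SDD matrix for which ordinary SOR converges on $P$ and diverges on $Q$. The same holds for SSOR.

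In Theorem 1 the number $\varepsilon$ depends on $P$ and $Q$. For fixed $\varepsilon$ we need another construction. For an integer $M$ and a real polynomial $\ell(\xi,\eta)$ of degree at most 2, put

$$\phi=-a^{2M}cz^2\ell,\qquad h=(1+\xi(\xi-1)y)^M(1-\xi\eta y)\,y,\qquad H=h|_{y=4}=4(1-2\xi)^{2M}(1-4\xi\eta).$$

Then $\phi$ is a polynomial in $a,b,c$ divisible by $c$. If $|1-2\xi|>1$, then (5) gives

$$\phi=(a/|a|)^{2M}w^2\,h\ell\quad\text{for }|w|=1,\qquad\qquad\phi=H\ell\quad\text{for }w=-1.\tag{9}$$

**Lemma 3.** *Let $V_0\subset\mathcal K$ be a closed disc on which $\varepsilon|1-2\xi|>1$. There are an even $M$ and a constant $C$ with the following properties.*

(a) *$0\le h\le H$ on $V_0$ for $0\le y\le4$.*

(b) *Let $q=(\xi_0,\eta_0)\in V_0$, and let $\psi$ be one of the functions $1-|(\xi,\eta)-q|^2$, $\ 1+\xi-\xi_0$, $\ 1+\eta-\eta_0$. Then $\ell$ can be chosen so that $\|\phi\|_\varepsilon\le\frac12$ and $|H\ell-\psi|\le C|(\xi,\eta)-q|^3$ on $V_0$.*

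*Proof.* On $V_0\times[0,4]$, both $\xi(\xi-1)$ and $1-\xi\eta y$ have positive lower bounds. For large $M$ the logarithmic derivative of $h$ in $y$ is therefore positive, which gives (a).

For (b), let $\ell$ be the second Taylor polynomial of $\psi/H$ at $q$. Its coefficients are $O(M^2|1-2\xi_0|^{-2M})$. Hence

$$\|\phi\|_\varepsilon=O\big(M^2(\varepsilon|1-2\xi_0|)^{-2M}\big)\to0$$

as $M\to\infty$, uniformly in $q$. Fix a large even $M$. Taylor's formula then gives $C$. □

**Theorem 2.** *Let $0<\varepsilon<1$. Every point of $\mathcal W_\varepsilon$ has a neighbourhood $V$ such that, for any disjoint compact $P,Q\subset V$, some $A\in\mathcal M_\varepsilon$ has $\rho(\mathcal S)<1$ on $P$ and $\rho(\mathcal S)>1$ on $Q$.*

*Proof.* By symmetry, the point is the centre of a disc $V_0$ as in Lemma 3. Let $V\subset V_0$ be a neighbourhood of it with diameter less than $\min(\frac12,\frac1{2C})$.

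For $q\in Q$ take the first function $\psi$ of Lemma 3. Then $H\ell=1$ at $q$, and $0<H\ell<1$ on $V\setminus\{q\}$. The polynomial $p=2\phi^k$ has norm at most 1 and equals 2 at $q$, $w=-1$. By (9), $|p|\le2(H\ell)^k<1$ on $P\times\{|w|=1\}$ for large $k$. Lemma 2 completes the proof. □

## 3. Number of components

Theorems 1 and 2 put no bound on the order of the matrix. We now ask how complicated the area can be for a given order.

**Theorem 3.** *Let $0<\varepsilon<1$.*

(a) *For $A\in\mathcal M_\varepsilon$ of order $n$, the area $\mathcal C(A)$ has at most $24(n^2+2)^2$ connected components.*

(b) *For every nonempty open $V\subset\mathcal W_\varepsilon$ there is $\beta>0$ such that, for all large $n$, some $A\in\mathcal M_\varepsilon$ of order $n$ has at least $\beta n^4$ components of $\mathcal C(A)$ contained in $V$.*

*Proof.* (a) The polynomial $(1-4\xi\eta)\det(B\otimes E+E\otimes B)$ has degree at most $n^2+2$ in $\xi,\eta$. By Lemma 1(c), it is nonzero on $\mathcal C(A)$ and zero on the boundary of $\mathcal C(A)$. So each component of $\mathcal C(A)$ is a component of the complement of its zero set. By Warren's theorem [16], this complement has at most $6(2d)^2$ components for a polynomial of degree $d$ in two variables.

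(b) We construct two matrices of order $O(d)$. Each fails to converge along a family of about $d^2$ curves, and the two families cross.

*Step 1: the square.* By symmetry, $V$ contains a disc $V_0$ as in Lemma 3. Let $q$ be its centre. Let $\ell_1,\phi_1$ and $\ell_2,\phi_2$ belong to $\psi_1=1+\xi-\xi_0$ and $\psi_2=1+\eta-\eta_0$. Choose $0<\delta\le\frac12$ so small that the square

$$\Sigma=\{|\xi-\xi_0|\le\delta,\ |\eta-\eta_0|\le\delta\}$$

lies in $V_0$ and $|H\ell_i-\psi_i|\le\delta/4$ on $\Sigma$. In particular, $\ell_i>0$ on $\Sigma$.

Put $\tilde\phi_i=-(a(w-a+1))^Mcz^2\ell_i$. By (5), $\tilde\phi_i=w^{M+2}h\ell_i$ for $|w|=1$. Let $C_1=\max_i\|\tilde\phi_i\|_\varepsilon+\|w\|_\varepsilon^{M+2}$, and fix an integer $\nu\ge2$ with

$$16\nu\,2^{-\nu}C_1\le\tfrac12,\qquad(16\nu)^{-1/\nu}\ge1-\delta/4.\tag{10}$$

From now on $d$ is large and $N=\nu d$.

*Step 2: an oscillating polynomial.* We use the incomplete Chebyshev polynomials, cf. [12]. Minimize the maximum modulus on $[0,1]$ of $x^N$ times a monic polynomial of degree $d$, and normalize. By the alternation theorem we obtain

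$$T(x)=\Lambda x^N\prod_{k=1}^d(x-r_k),\qquad \Lambda>0,\quad 0<r_k<1,$$

with $|T|\le1$ on $[0,1]$ and $T=\pm1$ alternately at $d+1$ points.

On $[1-1/\nu,1]$ we have $x^N\ge4^{-d}$, and a monic polynomial of degree $d$ reaches modulus at least $(4\nu)^{-d}$ there. Thus $\Lambda\le(16\nu)^d$. An alternation point $t$ satisfies $1\le\Lambda t^N$, so $t\ge1-\delta/4$ by (10).

Apply Bernstein's inequality to the trigonometric polynomial $T(\cos^2(\varphi/2))$. It shows that consecutive alternation points are at least $2/((\nu+1)d)$ apart in $\varphi$. Put $t_*=\cos^2\frac1{2\nu+2}<1$. There are then at least $\lfloor d/4\rfloor$ distinct points $t_k$ with

$$T(t_k)=1,\qquad1-\delta/4\le t_k\le t_*.\tag{11}$$

*Step 3: the matrix.* For $\kappa_1,\kappa_2\in[1,1+\delta/4]$, to be chosen later, put

$$p_i=\Lambda(\phi_i/\kappa_i)^N\prod_{k=1}^d\big(\tilde\phi_i/\kappa_i-r_kw^{M+2}\big),\qquad i=1,2.$$

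Join each of the last $d$ factors to one copy of $\phi_i$. Then $p_i$ is a product of $N$ polynomials of bounded degree, each divisible by $c$. The product of their norms is at most $(16\nu2^{-\nu}C_1)^d\le\frac12$. Lemma 2 gives two matrices of order $O(d)$ in $\mathcal M_\varepsilon$. Let $A$ be their direct sum.

For $w=-e^{\mathrm i\theta}$, formula (9) gives

$$p_i=T(h\ell_i/\kappa_i)\,e^{\mathrm i\Theta},\qquad\Theta=2MN\arg\frac a{1-2\xi}+(2N+(M+2)d)\,\theta.\tag{12}$$

Since $|a|\ge1$ on the circle, $\Theta$ is real analytic in $(\theta,\xi)$. It does not depend on $\eta$ or $\kappa_i$, and it vanishes at $\theta=0$.

At $\theta=0$ we have $h=H$ and $\partial_\theta\arg a=\xi/(2\xi-1)>0$. So there is $\theta_*\in(0,\pi)$, independent of $d$, such that on $\Sigma$

$$\partial_\theta\Theta\ge2N,\qquad h\ge t_*H\qquad(0\le\theta\le\theta_*).\tag{13}$$

*Step 4: the curves.* For $1\le j<N\theta_*/\pi$, the equation $\Theta=2\pi j$ has an analytic solution $\theta_j(\xi)\in(0,\theta_*)$. The corresponding values $y_j=2+2\cos\theta_j$ are distinct. Define on $\Sigma$ the real analytic functions

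$$g^i_{jk}=\frac{h\ell_i}{t_k}\bigg|_{y=y_j(\xi)}.$$

For each $i$ their number $m$ is at least a positive constant times $d^2$. They do not depend on $\kappa_1,\kappa_2$, and they have four properties.

1. A point where $g^i_{jk}=\kappa_i$ is not in $\mathcal C(A)$. Indeed, (11) and (12) give $p_i=1$ at $\theta=\theta_j$.
2. For fixed $i$, no two of the functions are identical. For equal $j$ this is clear. For $j\ne j'$ their quotient depends on $\eta$ through the nonconstant factor $(1-\xi\eta y_j)/(1-\xi\eta y_{j'})$.
3. On the left side of $\Sigma$, every $g^1_{jk}\le(1-3\delta/4)/(1-\delta/4)<1$. On the right side, every $g^1_{jk}\ge1+3\delta/4$. This follows from Step 1, (11) and (13). The same holds for $g^2_{jk}$ on the bottom and top sides.
4. At a point where some $g^i_{jk}<\kappa_i$, we have $H\ell_i\le g^i_{jk}t_k/t_*<\kappa_i$. By (12) and Lemma 3(a), $|p_i|\le1$ on $|w|=1$.

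*Step 5: counting.* For $1\le r_1',r_2'\le m-1$, let $O(r_1',r_2')$ be the set of points of $\Sigma$ at which, for $i=1,2$, exactly $r_i'$ of the $g^i_{jk}$ are less than $\kappa_i$ and the others are greater. These $(m-1)^2$ sets are disjoint. By property 3 they are open, and their closures miss $\partial\Sigma$. By property 1 their boundaries miss $\mathcal C(A)$.

We choose $\kappa_1,\kappa_2$ so that none of them is empty. At each point arrange the values $g^i_{jk}$ as $g^i_{(1)}\le\dots\le g^i_{(m)}$. Consider the Lipschitz map $\Sigma\to\mathbb R^2$ with components

$$\tfrac12\big(g^i_{(r_i')}+g^i_{(r_i'+1)}\big),\qquad i=1,2.$$

By property 3 and the Poincaré–Miranda theorem, it takes every value in $[1,1+\delta/4]^2$. By property 2, the set where two functions of the same family agree has measure zero. So do its images under these finitely many maps. Choose $(\kappa_1,\kappa_2)$ outside those images. Then any preimage of $(\kappa_1,\kappa_2)$ lies in $O(r_1',r_2')$.

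Next we show that each $O(r_1',r_2')$ meets $\mathcal C(A)$. At its points $|p_i|\le1$ on the circle by property 4, and $p_i=0$ at $w=1$. Hence $|p_i|<1$ for $|w|<1$. On the circle, $p_i=1$ requires both $\Theta\in\pi\mathbb Z$ and $|T(h\ell_i/\kappa_i)|=1$. Fix $\xi$. The first condition holds for finitely many $\theta\in[-\pi,\pi]$. For each of them, either $y=0$ and $p_i=0$, or $h\ell_i$ is a nonconstant polynomial in $\eta$. So only finitely many $\eta$ are excluded.

Thus each $O(r_1',r_2')$ contains a whole component of $\mathcal C(A)$. This gives at least a positive constant times $d^4$ components for a matrix of order $O(d)$. An identity matrix has area $\mathcal K$, so adding it as a direct summand gives all large orders. □

The components in (b) can be separated by strict divergence. On the compact curves of property 1 we have $T'(t_k)=0$, so (12) gives $w\,\partial_wp_i=\partial_\theta\Theta>0$ at $\theta=\theta_j$. Replacing $p_i$ by $(1+\tau)p_i$, with $\tau>0$ small, therefore moves this root of $1-p_i$ into $|w|<1$. Then $\rho(\mathcal S)>1$ on all the curves. Lemma 2 still applies, and one chosen point of $\mathcal C(A)$ in each $O(r_1',r_2')$ remains convergent.

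## 4. Enlarging the guaranteed area

Suppose that, besides $A\in\mathcal M_\varepsilon$, convergence is known on a compact set $P\subset\mathcal W_\varepsilon$. The open area guaranteed by both facts is

$$\mathcal G_\varepsilon(P)=\operatorname{int}\bigcap\{\mathcal C(A):\ A\in\mathcal M_\varepsilon,\ P\subset\mathcal C(A)\}.$$

A subset of $\mathbb C^2$ is *pluripolar* if it lies locally in the set where a plurisubharmonic function, not identically $-\infty$, equals $-\infty$. The property is preserved by finite unions and by biholomorphic changes of coordinates. Real algebraic curves in $\mathbb R^2\subset\mathbb C^2$ are pluripolar, while sets of positive area are not.

We use three known facts. For the first and the last, see [8].

- **(F1)** (Siciak.) For a compact pluripolar set $P$ there are polynomials $G_j$ of degree at most $d_j$, $d_j\ge1$, whose coefficients have absolute sum 1, such that $(\max_P|G_j|)^{1/d_j}\to0$.
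- **(F2)** (Vesentini [15].) The spectral radius of a holomorphic matrix function is plurisubharmonic.
- **(F3)** Let $u_j$ be locally uniformly bounded plurisubharmonic functions on a domain, and let $u$ be the upper semicontinuous regularization of $\limsup u_j$. Then $u$ is plurisubharmonic, and $\limsup u_j(x_j)\le u(x)$ whenever $x_j\to x$ (Hartogs). The set $\{\limsup u_j<u\}$ is pluripolar (Bedford and Taylor [2]).

**Theorem 4.** *Let $0<\varepsilon<1$ and let $P\subset\mathcal W_\varepsilon$ be compact. Then $\mathcal G_\varepsilon(P)=\mathcal G_\varepsilon$ if and only if $P$ is pluripolar. If $P$ is not pluripolar, then $\mathcal G_\varepsilon(P)$ contains all points of $\mathcal K$ on at least one side of the square* (2)*, vertices excepted.*

*Proof.* Let $P$ be pluripolar. As $P$ is real, we may pass to real or imaginary parts and take the polynomials in (F1) real. Write $G$, $d$ for $G_j$, $d_j$.

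Let $\Sigma\subset\mathcal K$ be any closed square on which $\varepsilon|1-2\xi|>1$. There is $C$, independent of $j$, such that

$$\|z^dG\|_\varepsilon\le C^d,\qquad\max_\Sigma|G|\ge C^{-d}.$$

The first bound follows from (4). The second is Chebyshev's bound for the coefficients of a polynomial, applied in each variable. The polynomial

$$p=\pm\,\varepsilon^2c\,(\varepsilon a)^{kd}\,C^{-d}z^dG$$

has norm at most 1. At $w=-1$ and the point of $\Sigma$ where $|G|$ is largest,

$$|p|\ge\varepsilon^2(1-4\xi\eta)(\varepsilon|1-2\xi|)^{kd}C^{-2d}.$$

This exceeds 1 for a suitable $k$ independent of $j$. Choose the sign that makes $p$ positive there.

On $P\times\{|w|=1\}$ we have $|p|\le C_2^d\max_P|G|$, with $C_2$ independent of $j$. This is less than 1 for large $j$. By Lemma 2, some $A\in\mathcal M_\varepsilon$ converges on $P$ and diverges at a point of $\Sigma$. Together with the symmetric case, such points are dense in $\mathcal W_\varepsilon$. So the open set $\mathcal G_\varepsilon(P)$ misses $\mathcal W_\varepsilon$, and it equals $\mathcal G_\varepsilon$.

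Now let $P$ be not pluripolar. The square (2) contains the origin, and the four rays from the origin through its vertices are pluripolar. So the part $P'$ of $P$ in one of the four open sectors is not pluripolar. By symmetry, this sector belongs to a side $\xi=\xi_*$, where $a_*=1-2\xi_*=\pm R$. The points of $P'$ have the form

$$t(\xi_*,\eta'),\qquad t>1,\quad|1-2\eta'|<R.\tag{14}$$

Let $q\in\mathcal K$ be a point of this side other than a vertex, for example $(\xi_*,0)$. Suppose that $q\notin\mathcal G_\varepsilon(P)$. Then there are $A_j\in\mathcal M_\varepsilon$ and $q_j\to q$ with $P\subset\mathcal C(A_j)$ and $q_j\notin\mathcal C(A_j)$.

Put $\Omega=\{|b|<R,\ |c|<R^2\}$. At $q$, for $|w|\le1$, formulas (5) and (8) show that $(b,c)\in\Omega$, and that $|a|<R$ unless $w=-1$. By Lemma 1(a) and (b), the polynomials $\Delta_{A_j}$ therefore have zeros that converge to a point $(a_*,b_0,c_0)$ with $(b_0,c_0)\in\Omega$.

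*We claim that every point of $\{a_*\}\times\Omega$ is a limit of zeros of a subsequence of the $\Delta_{A_j}$.* By Lemma 1(b) with $a=0$, the matrix

$$Y_j(b,c)=a_*(E-bL_j-cL_jU_j)^{-1}(E-bL_j)U_j$$

is holomorphic on $\Omega$. Its nonzero eigenvalues are the numbers $a_*/a$ with $\Delta_{A_j}(a,b,c)=0$. By Lemma 1(b) they lie in the closed unit disc.

Hence the functions $v_j=\rho(E+Y_j)$ are plurisubharmonic and at most 2. Their values tend to 2 along a sequence converging to $(b_0,c_0)$. By (F3) and the maximum principle, their regularized upper limit is identically 2. So every point of $\Omega$ is a limit of points at which a subsequence of the $v_j$ tends to 2. At those points an eigenvalue of $Y_j$ tends to 1, that is, a zero $a$ tends to $a_*$. This proves the claim.

Let $B_j$ be the matrix of Lemma 1(c) for $A_j$. The functions

$$u_j(\xi,\eta)=\rho\big(\exp(-B_j(\xi,\eta))\big)$$

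are plurisubharmonic on $\mathbb C^2$. They are locally uniformly bounded, because $\|(E-L_j-U_j)^{-1}\|_\infty\le1/(1-\varepsilon)$. By Lemma 1(c), $u_j<1$ on $P$. Let $u$ be their regularized upper limit.

Take a point (14) of $P'$ and $z=-2/t$. Then (3) gives

$$a=a_*,\qquad b=1-2\eta',\qquad c=1-2/t+4\xi_*\eta'.$$

Since $1-R^2<4\xi_*\eta'<t^{-2}$, we have $-R^2<c<1$, so $(b,c)\in\Omega$. By the claim, this triple is a limit of zeros.

As $z\ne0$, formulas (4) turn these zeros into complex parameters converging to the point (14), with values of $z$ converging to $-2/t$. At these parameters an eigenvalue of $B_j$ tends to $1-t$. So, at the point (14), (F3) gives

$$u\ge e^{t-1}>1\ge\limsup u_j.$$

This holds at every point of $P'$. By (F3), $P'$ is pluripolar, a contradiction. □

Thus, within $\mathcal M_\varepsilon$, convergence on any small disc of $\mathcal W_\varepsilon$ moves a side of the guaranteed area outwards, independently of the order of the matrix. Convergence on compact pieces of finitely many algebraic curves does not enlarge it. In particular, Theorem 2 is false with $V=\mathcal W_\varepsilon$. We have not determined all pairs $P,Q$ that are possible for a fixed $\varepsilon$.

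## 5. Global convergence

As in [3], consider the almost linear system

$$f_i(x)=\sum_{j=1}^na_{ij}x_j+s_i(x_i)=0,\qquad i=1,\dots,n,\tag{15}$$

with differentiable $s_i$ and $|s_i'|\le\gamma$. The modified USSORN method of [3] is (1) with $\partial_if_i$ replaced by $a_{ii}$.

**Theorem 5.** *Let $A$ be SDD, with $\rho(\mathcal S)<1$ on a compact set $P$ and $\rho(\mathcal S)>1$ on a compact set $Q$. There is $\gamma>0$ such that every system* (15) *has a unique solution $x^*$, and both* (1) *and the modified method have the following properties.*

(a) *For $(\sigma,\omega)\in P$, the iterates converge to $x^*$ from every $x^0\in\mathbb R^n$.*

(b) *For $(\sigma,\omega)\in Q$, the iterates are unbounded for some $x^0$ arbitrarily close to $x^*$.*

*Proof.* For small $\gamma$, the map $x\mapsto-A^{-1}(s_i(x_i))_i$ is a contraction, which gives $x^*$. Put $e^k=x^k-x^*$. The mean value theorem, applied at each step of either method, gives

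$$\|e^{k+1}-\mathcal Se^k\|\le C\gamma\|e^k\|$$

for small $\gamma$, uniformly on $P\cup Q$.

At a point of $P$, choose a norm with $\|\mathcal S\|<1$. Then (a) holds for small $\gamma$.

At a point of $Q$, split $e=e_++e_-$ along the invariant subspaces belonging to the eigenvalues of largest modulus and to the rest. Choose norms with

$$\|\mathcal Se_+\|\ge r_+\|e_+\|,\qquad\|\mathcal Se_-\|\le r_-\|e_-\|,\qquad r_+>\max(1,r_-).$$

For small $\gamma$ the cone $\|e_-\|\le\|e_+\|$ is invariant, and $\|e_+^k\|$ grows geometrically in it. This gives (b).

Both arguments remain valid for nearby parameters, so compactness gives a common $\gamma$. □

Multiplying $A$ by a large constant leaves $L$ and $U$ unchanged and makes any given $\gamma$ admissible. So the examples of Theorems 1 and 2, and those of Theorem 3 in their strict form, are also examples for global convergence.

## 6. Numerical examples

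The matrix

$$A=\begin{bmatrix}25&-4&9&-6\\0&10&-9&0\\-9&0&10&0\\0&0&-9&10\end{bmatrix}\in\mathcal M_{0.9}$$

has $\Delta_A=1-p$, where

$$p=0.0648\,c\,(2a+3b-5)=0.0648\,cz\,(2\xi+3\eta).$$

On the line $3\sigma+2\omega=5$ we have $p=0$, so $\rho(\mathcal S)=|\mu|$ by (7). At $(\sigma,\omega)=(3/2,0)$ and $w=-1$ we have $p=1.1664>1$. So SOR converges for $0<\sigma<20/19$, diverges for $\sigma=3/2$, and converges again for $\sigma=5/3$, with spectral radius $2/3$.

For a disconnected area in the plane, take

$$p=-10^{-3}\,cz^2(\xi\eta+20).$$

By (4), $\|z\|_1=6$ and $\|p\|_1\le0.724$. Hence Lemma 2 gives an SDD matrix with $\Delta_A=1-p$.

On the hyperbola $\mu=-4/5$ we have $\xi\eta=-20$, so $\rho(\mathcal S)=4/5$. On the hyperbola $\mu=-3/4$ we have $\xi\eta=-12$ and $p=1.568$ at $w=-1$, so $\rho(\mathcal S)>1$. The point $(\sigma,\omega)=(1,1)$ and the two branches of the first hyperbola therefore lie in three different components of $\mathcal C(A)$.
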